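\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumerate,hyperref}

\numberwithin{equation}{section}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\newtheorem{xmpl}[thrm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\oM}{\overline{\M}}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\step}[2]{\smallskip\noindent\textbf{Step #1}-\emph{#2.}}

\begin{document}
\title{Junction conditions for finite horizon problems on multi-domains: a short proof by first passage times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
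Ghilli, Rao and Zidani stated two existence and uniqueness theorems for Hamilton-Jacobi-Bellman equations on a partition of $\R^d$ by hyperplanes, with convex sets of velocities and costs that are locally Lipschitz in each cell. We give a short self-contained proof of the first one, which concerns a Lipschitz final cost and controllable interfaces. Trajectories that switch infinitely often are handled by a first passage argument, without induction on the subdomains. The tangential junction condition is treated for every finite family of hyperplanes. The essential one is treated when the data are continuous or at most two hyperplanes meet at a point, which covers the original setting. The second theorem, on lower semi-continuous bilateral solutions, is false as stated in the arXiv version. We give a counterexample. Our argument proves that theorem once solutions are required to satisfy a left limit condition along trajectories, and this condition is necessary.
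\end{abstract}

\section*{Introduction}
Finitely many hyperplanes divide $\R^d$ into open cells and lower dimensional interfaces. We consider a finite horizon control problem whose dynamics and running cost may change from one of these subdomains to the next. The question is whether the Hamilton-Jacobi-Bellman (HJB) equations in the cells, completed by junction conditions on the interfaces, determine the value function. The difficulty lies with subsolutions. Their inequalities are given on each subdomain separately, and must be integrated along trajectories that may change subdomain infinitely often.

Tangential inequalities on the interfaces go back to Bressan and Hong \cite{BH}. Barnard and Wolenski \cite{BW} introduced the essential dynamics, which were applied to HJB equations in \cite{RZ,RSZ}. An approach by PDE methods was developed for two domains in \cite{BBC,BBC2} and for general stratifications in \cite{BC,BCbook}. A strong comparison principle based on nonsmooth analysis is given in \cite{JZ}. Several of these works allow curved interfaces or only normal controllability, which are not considered here.

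Our subject is the paper of Ghilli, Rao and Zidani \cite{GRZ}.\footnote{Statements and numbers quoted from \cite{GRZ} are those of the arXiv version. We make no claim about the wording of the journal version.} Its Theorem 1.8 asserts that the tangential and the essential junction conditions select the same unique continuous solution. The proof shows that the tangential dynamics are Lipschitz, cuts a trajectory into excursions, replaces all but finitely many of them by Filippov approximation, and proceeds by induction on the dimension of the subdomains. The comparison proofs of \cite{BH,BC} are also inductions of this kind. Theorem 1.9 of \cite{GRZ}, on lower semi-continuous solutions, rests on a separate approximation of chattering trajectories taken from \cite{HWZ}.

In the present paper one elementary argument (Theorem \ref{sub}) replaces these constructions. If sub-optimality fails along a trajectory, a certain function of time descends through a whole interval of levels, and so has uncountably many first passage times. At all but countably many times, the trajectory has visited its current subdomain at arbitrarily close earlier times. The chord between two such visits lies in the subdomain. When slightly slowed down, it is admissible and costs hardly more than the trajectory. The inequality on that one subdomain then rules out a first passage. The way the subdomains fit together plays no role.

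This gives Theorem 1.8 of \cite{GRZ}, with its regularity hypotheses read as they are used there (Remark \ref{reading}). In addition, the solution is locally Lipschitz everywhere, and it is unique among all continuous solutions. The uniqueness assertion of Theorem 1.9 fails even for smooth data in dimension one (Example \ref{exlsc}). We prove it under one more condition on the solution, which the value function satisfies. The only tools we quote are textbook facts on convex sets, differential equations and convex differential inclusions.

The ingredients have precedents. Difference quotients between visits to a subdomain are used in \cite{BH} and \cite[Proposition 2.1]{BW}, and the alternative between returning to an interface and leaving it is used in \cite{BBC}. Regularization in time is a special case of the tangential regularization of \cite{BBC2,BC}. Counting levels is the classical way to prove Zygmund's monotonicity criterion \cite[Chapter VI]{Saks}. What seems to be new is that together they make the induction and the approximation of whole trajectories unnecessary.

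Section \ref{setting} contains the assumptions and the statements, and Section \ref{value} the properties of the value function. Supersolutions are studied in Section \ref{secsuper} and subsolutions in Section \ref{secsub}. The theorems are deduced in Section \ref{proofs}. The Appendix collects counterexamples, which are not used in the proofs.

\section{Notations, setting and main results}\label{setting}
\subsection{Notations}
We write $B(x,r)$ for the closed ball, and usc and lsc for upper and lower semi-continuous. Continuity of multifunctions refers to the Hausdorff distance. A function has \emph{$\lambda$-growth} if its absolute value is at most $C(1+|x|^\lambda)$; this is called $\lambda$-superlinear growth in \cite{GRZ}. The constant $C$ may change from line to line.

\subsection{Assumptions}
\begin{description}
\item[(H1)] $\Gamma$ is the union of finitely many affine hyperplanes of $\R^d$.
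\end{description}
Two points belong to the same \emph{subdomain} if, for each hyperplane, both lie on it or both lie strictly on the same side of it. A subdomain $\M$ is convex and relatively open in an affine space, whose direction is denoted by $\T_\M$. A subdomain that meets $\oM$ is contained in $\oM$. The open subdomains are the \emph{cells}, and the others are the \emph{interfaces}.

Given dynamics $f$, a running cost $\ell$ and a control set $\mathscr A$, the augmented dynamics are
\begin{equation}\label{defG}
G(x)=\{(f(x,a),q)\,:\,a\in\mathscr A,\ \ell(x,a)\le q\le c_l(1+|x|^{\lambda_l})\}.
\end{equation}
This is the multifunction of \cite{GRZ} with the sign of the cost reversed. We regard $G$ as the datum and use only the following properties, where $c_f,c_l>0$ and $\lambda_l\ge1$.
\begin{description}
\item[(HG)]
\begin{enumerate}[(i)]
\item $G$ is usc with nonempty compact convex images.
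\item $G$ is Lipschitz on bounded subsets of each cell, and uniformly continuous on bounded subsets of each interface.
\item $|p|\le c_f(1+|x|)$ and $0\le q\le c_l(1+|x|^{\lambda_l})$ for all $(p,q)\in G(x)$.
\end{enumerate}
\end{description}
There are two assumptions on the final cost $\vp:\R^d\to\R$.
\begin{description}
\item[(H$\vp$1)] $\vp$ is Lipschitz.
\item[(H$\vp$2)] $\vp$ is lsc with $\lambda_\vp$-growth for some $\lambda_\vp\ge1$.
\end{description}
The first implies the second with $\lambda_\vp=1$. We set $\lambda=\max\{\lambda_l,\lambda_\vp\}$. Assumptions \textbf{(H1)}, \textbf{(HG)} and \textbf{(H$\vp$2)} are in force in Sections \ref{value} to \ref{proofs}.

Let $F(x)$ be the projection of $G(x)$ on $\R^d$, and let
\[
\Lambda(x,p)=\min\{q\,:\,(p,q)\in G(x)\},
\]
with $\Lambda(x,p)=+\infty$ if $p\notin F(x)$. This function is lsc. A \emph{trajectory} is a Lipschitz arc $y$ with $\dot y\in F(y)$ a.e. Time translates of trajectories are trajectories. The cost of $y$ and the value function are
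\[
J_y(a,b)=\int_a^b\Lambda(y,\dot y)\,ds,\qquad
v(t,x)=\inf\{\vp(y(T))+J_y(t,T)\,:\,y(t)=x\}\quad(t\le T).
\]

\subsection{Essential dynamics and controllability}
Let $G^\M$ and $F^\M$ be the continuous extensions of $G|_\M$ and $F|_\M$ to $\oM$. Since $G$ is usc,
\begin{equation}\label{nested}
G^{\M'}(x)\subset G^\M(x)\subset G(x)\qquad\text{if } x\in\oM\subset\overline{\M'}.
\end{equation}
The tangent cone $\T_{\oM}(x)$ consists of the $p$ such that $x+sp\in\oM$ for small $s>0$. The \emph{essential dynamics} of $\M$ are
\[
G^E_\M(x)=\{(p,q)\in G^\M(x)\,:\,p\in\T_{\oM}(x)\},\qquad x\in\oM.
\]
For $x\in\M$ they reduce to the \emph{tangential dynamics} $G(x)\cap(\T_\M\times\R)$. The controllability assumptions are the following.
\begin{description}
\item[(H2)] There is $r>0$ such that $B(0,r)\subset F^\Omega(x)$ for every cell $\Omega$ and every $x\in\partial\Omega$.
\item[(H3)] For every interface $\M$ and $x\in\M$, either $F(x)\cap\T_\M=\emptyset$ or $0\in\operatorname{int}F(x)$.
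\end{description}
By \eqref{nested}, \textbf{(H2)} gives $B(0,r)\subset F^\M(x)$ whenever $x\in\Gamma\cap\oM$. In particular it implies \textbf{(H3)}.

\subsection{Main results}
With $\sup\emptyset=-\infty$, we define
\begin{gather*}
H(x,\xi)=\sup_{(p,q)\in G(x)}(-p\cdot\xi-q),\qquad
H_\M(x,\xi)=\sup_{(p,q)\in G^E_\M(x)}(-p\cdot\xi-q),\\
H^E(x,\xi)=\max\{H_\M(x,\xi)\,:\,x\in\oM\}.
\end{gather*}
These Hamiltonians coincide in the cells. The essential system is
\begin{equation}\tag{E}\label{E}
-\partial_tu+H^E(x,Du)=0\quad\text{in }(0,T)\times\R^d,
\end{equation}
and the tangential system is
\begin{equation}\tag{T}\label{T}
\begin{cases}
-\partial_tu+H(x,Du)\ge0&\text{in }(0,T)\times\R^d,\\
-\partial_tu+H_\M(x,Du)\le0&\text{in }(0,T)\times\M,\text{ for every subdomain }\M.
\end{cases}
\end{equation}
The notions of solution are those of \cite[Definitions 1.5--1.7]{GRZ}.

\begin{dfntn}
Let $u:(0,T]\times\R^d\to\R$. In each case below, the test function $\phi$ is $C^1$ on the set over which the extremum is taken.
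\begin{enumerate}
\item $u$ is a \emph{supersolution} of \eqref{T} if it is lsc and $-\partial_t\phi+H(x,D\phi)\ge0$ at every local minimum of $u-\phi$ on $(0,T)\times\R^d$. For \eqref{E}, replace $H$ by $H^E$.
\item $u$ is a \emph{subsolution} of \eqref{T} if it is usc and, for every $\M$, $-\partial_t\phi+H_\M(x,D\phi)\le0$ at every local maximum of $u-\phi$ on $(0,T)\times\M$. For \eqref{E}, take the maxima on $(0,T)\times\oM$.
\item $u$ is a \emph{bilateral subsolution} of \eqref{T} if it is lsc and, for every $\M$, $-\partial_t\phi+H_\M(x,D\phi)\le0$ at every local minimum of $u-\phi$ on $(0,T)\times\M$.
\end{enumerate}
A \emph{solution} (resp.\ \emph{bilateral solution}) is a supersolution that is a subsolution (resp.\ bilateral subsolution) and satisfies $u(T,\cdot)=\vp$.
\end{dfntn}

\begin{thrm}\label{main1}
Assume \textbf{(H1)}, \textbf{(HG)}, \textbf{(H2)}, \textbf{(H$\vp$1)}.
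\begin{enumerate}[(i)]
\item The value function is the unique continuous solution of \eqref{T}. It is locally Lipschitz on $[0,T]\times\R^d$ and has $\lambda_l$-growth.
\item If $G$ is continuous, or if no point lies on more than two of the hyperplanes, it is also the unique continuous solution of \eqref{E}.
\end{enumerate}
\end{thrm}

For lsc solutions we need the following left limit condition.
\begin{description}
\item[(LC)] For every trajectory $y$ on $[a,b]\subset(0,T]$, $a<b$, such that $b=T$ or $y(b)\in\Gamma$,
\[
\liminf_{s\uparrow b}u(s,y(s))\le u(b,y(b)).
\]
\end{description}

\begin{thrm}\label{main2}
Assume \textbf{(H1)}, \textbf{(HG)}, \textbf{(H3)}, \textbf{(H$\vp$2)}. The value function is a bilateral solution of \eqref{T} with $\lambda$-growth. A locally bounded bilateral solution of \eqref{T} equals $v$ if and only if it satisfies \textbf{(LC)}.
\end{thrm}

Property \textbf{(LC)} is established for $v$ in \cite[Proposition 2.5]{GRZ}, but it is not required of solutions there. Example \ref{exlsc} shows that it can be dropped neither on $\Gamma$ nor at time $T$. Limit conditions at the final time are standard for bilateral solutions \cite{BJ,F}, and regularity conditions linking adjacent subdomains are discussed in \cite{BCbook}.

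\begin{rmrk}\label{reading}
Let us check that Theorem \ref{main1} contains \cite[Theorem 1.8]{GRZ}. In \cite{GRZ}, regularity is stated for the set of velocities and the set of costs separately, but it is used for the pair: $G$ is taken to be usc in Section 2, and $f(\cdot,a)$, $\ell(\cdot,a)$ to be locally Lipschitz in Appendix A. We read the hypotheses in this way, since otherwise the theorem is false (Example \ref{exjoint}).

Lipschitz continuity is imposed there on the \emph{closed} cells, which makes $G$ continuous. In that case $G^\M=G$ on $\oM$, and our \textbf{(H2)} and Hamiltonians are exactly those of \cite{GRZ}. Our formulation also admits the jumps that \cite{GRZ} has in view. Part (ii) still applies, because the hyperplanes of \cite{GRZ} form two parallel families. When $G$ jumps, \textbf{(H2)} and $G^E_\M$ have to be written with one-sided limits, as above (Example \ref{exjump}), and the bound of two hyperplanes is sharp (Example \ref{exthree}).
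\end{rmrk}

\section{Properties of the value function}\label{value}
\subsection{Trajectories and dynamic programming}
We use two standard facts on differential inclusions, which need only \textbf{(HG)}(i) and (iii); see \cite[Sections 1.4 and 2.1]{AC} or \cite[Section 4.1]{CLSW}.
\begin{description}
\item[Existence.] A trajectory starts from every point, and every trajectory can be prolonged to all later times. It satisfies $1+|y(s)|\le(1+|y(t)|)e^{c_f|s-t|}$.
\item[Compactness.] Let $(y_k,\eta_k)$ be a bounded equi-Lipschitz sequence on $[a,b]$. Suppose that, for a.e.\ $s$, the distance from $(y_k,\dot y_k,\dot\eta_k)(s)$ to the graph of $G$ tends to $0$. Then a subsequence converges uniformly to some $(y,\eta)$ with $(\dot y,\dot\eta)\in G(y)$ a.e. In particular $J_y(a,b)\le\eta(b)-\eta(a)$.
\end{description}
By the first fact, $v$ has $\lambda$-growth on $[0,T]\times\R^d$. By the second, optimal trajectories exist and $v$ is lsc. Concatenating trajectories gives the dynamic programming principle: for every trajectory $y$ and $a\le b\le T$,
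\begin{equation}\label{dpp}
v(a,y(a))\le v(b,y(b))+J_y(a,b),
\end{equation}
with equality if $y$ is optimal.

For every $\e>0$, the pair $(\dot y,\Lambda(y,\dot y))$ lies in the closed convex set $G(y(s))+B(0,\e)$ at almost all times near $s$, and so do its averages. Hence
\begin{equation}\label{average}
\text{every limit point of }\ \frac{\big(y(s)-y(s'),\,J_y(s',s)\big)}{s-s'}\ \text{ as }s'\to s\text{ belongs to }G(y(s)).
\end{equation}

Near a controllable point, straight lines become trajectories when they are slightly slowed down.

\begin{lmm}\label{line}
Let $x\in\oM$, $0\in\operatorname{int}F^\M(x)$ and $(p,q)\in G^\M(x)$. There is a constant $C$ with the following property. For every $\theta>0$ there is $\delta>0$ such that
\[
\Lambda\Big(z,\frac{p'}{1+\theta}\Big)\le\frac{q+C\theta}{1+\theta}\qquad\text{for all }z\in\oM\cap B(x,\delta),\ p'\in B(p,\delta).
\]
\end{lmm}
\begin{proof}
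Let $B(0,2\rho)\subset F^\M(x)$. Comparing support functions, we get $B(0,\rho)\subset F^\M(z)$ for $z\in\oM$ near $x$. For small $\delta$ there is $(p_1,q_1)\in G^\M(z)$ with $|p'-p_1|\le\theta\rho$ and $q_1\le q+\theta$. Set $p_2=(p'-p_1)/\theta$. Then $(p_2,q_2)\in G^\M(z)$ for some $q_2$, which is bounded by \textbf{(HG)}(iii). The convex combination $(p_1+\theta p_2,\,q_1+\theta q_2)/(1+\theta)$ belongs to $G(z)$, and the estimate follows.
\end{proof}

\subsection{Lipschitz continuity under (H$\vp$1)}
\begin{prpstn}\label{lip}
Assume \textbf{(H$\vp$1)} and \textbf{(H2)}. Then $v$ is locally Lipschitz on $[0,T]\times\R^d$.
\end{prpstn}
\begin{proof}
Fix a ball $B$. Let $B'$ be a ball containing the $1$-neighbourhood of all trajectories of duration at most $T$ that start in $B$. Shortening or prolonging a trajectory by a time $h$ changes its total cost by at most $Ch$. Hence $v$ is Lipschitz in $t$, uniformly on $[-1,T]\times B'$.

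By \textbf{(H2)} and a comparison of support functions, there is $0<\rho<\min\{1,r/2\}$ such that $B(0,r/2)\subset F(z)$ whenever $z\in B'$ and $d(z,\Gamma)\le3\rho$. Let $x,x'\in B'$ with $d(x,\Gamma)\le2\rho$ and $|x-x'|\le\rho$. The segment $[x,x']$, run in either direction in time $h=2|x-x'|/r$, is a trajectory. So \eqref{dpp} gives $v(t-h,x)\le v(t,x')+Ch$, and the same with $x$ and $x'$ exchanged. Therefore
\begin{equation}\label{lipnear}
|v(t,x)-v(t,x')|\le C|x-x'|,\qquad t\in[0,T].
\end{equation}
For $t=T$ this holds for all $x,x'$, by \textbf{(H$\vp$1)}.

Now let $x,x'\in B$ and let $y$ be optimal for $(t,x)$. Let $\tau$ be the first time at which $d(y,\Gamma)\le2\rho$, with $\tau=T$ if there is none. Before $\tau$, the balls $B(y(s),\rho)$ lie in one cell, where $G$ is Lipschitz. Solve the Carath\'eodory equation
\[
(\dot z,\dot\eta)=\text{projection of }(\dot y,\Lambda(y,\dot y))\text{ on }G(z),\qquad z(t)=x'.
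\]
Its right-hand side is within $C|z-y|$ of $(\dot y,\Lambda(y,\dot y))$. Suppose $|x-x'|$ is below a small constant depending only on $B$. By Gronwall's lemma, $z$ exists on $[t,\tau]$, with $|z-y|\le C|x-x'|<\rho$ and $J_z(t,\tau)\le J_y(t,\tau)+C|x-x'|$. By \eqref{dpp}, and \eqref{lipnear} at time $\tau$,
\begin{align*}
v(t,x')&\le v(\tau,z(\tau))+J_z(t,\tau)\\
&\le v(\tau,y(\tau))+J_y(t,\tau)+C|x-x'|=v(t,x)+C|x-x'|.\qedhere
\end{align*}
\end{proof}

\section{Supersolutions and super-optimality}\label{secsuper}
This section uses no controllability. The first result is classical and does not involve the subdomains. For completeness we prove it by proximal aiming, as in \cite{CLSS,CLSW}.

\begin{prpstn}\label{super}
If $u$ is a locally bounded supersolution of \eqref{T} with $u(T,\cdot)=\vp$, then $u\ge v$.
\end{prpstn}
\begin{proof}
Fix $(t,x)$ with $0<t<T$. Set $R=(2+|x|)e^{c_fT}$, $S=[t/2,T]\times B(0,R+1)$ and
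\[
u_k(X)=\min_{Z\in S}\{u(Z)+k|X-Z|^2\},\qquad X\in S.
\]
A minimizer $Z=(\tau,z)$ satisfies $|Z-X|\le Ck^{-1/2}$. If $k$ is large and $X\in[t,T-k^{-1/4}]\times B(0,R)$, then $Z$ is interior to $S$. The supersolution inequality gives $(p,q)\in G(z)$ with $2k(X-Z)\cdot(1,p)+q\le0$. Keeping the same $Z$, we obtain for $h=k^{-2}$
\[
u_k(X+h(1,p))+hq\le u_k(X)+Ch/k.
\]
Iterate this step from $(t,x)$ up to the first node $X_k$ whose time exceeds $T-k^{-1/4}$. The nodes stay in $B(0,R)$ by \textbf{(HG)}(iii). Let $(y_k,\eta_k)$ be the polygon starting at $(x,0)$ with the successive slopes $(p,q)$, and extended by a constant up to $T$. Then
\[
u_k(X_k)+\eta_k(T)\le u(t,x)+C/k.
\]
By compactness, a subsequence of $y_k$ converges to a trajectory $y$, and the minimizers for $X_k$ tend to $(T,y(T))$. Since $u$ is lsc, $\vp(y(T))+J_y(t,T)\le u(t,x)$.
\end{proof}

\begin{prpstn}\label{vsuper}
The value function is a supersolution of \eqref{T}. If $G$ is continuous, or if no point lies on more than two of the hyperplanes, it is a supersolution of \eqref{E}.
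\end{prpstn}
\begin{proof}
Let $v-\phi$ have a local minimum at $(t,x)$. We take $x$ as the origin and set $c(p,q)=\partial_t\phi(t,0)+D\phi(t,0)\cdot p+q$. Along an optimal trajectory $y$ for $(t,0)$, equality in \eqref{dpp} gives
\begin{equation}\label{neg}
\int_t^{t+h}c(\dot y,\Lambda(y,\dot y))\,ds\le o(h).
\end{equation}
By \eqref{average}, $c\le0$ at some point of $G(0)$, which is the inequality for \eqref{T}. If $G$ is continuous at $0$, then $H^E(0,\cdot)=H(0,\cdot)$, because the cones $\T_{\oM}(0)$ cover $\R^d$. This settles the case of continuous data.

It remains to treat a point where $G$ jumps and which lies on at most two hyperplanes. Only the subdomains with $0\in\oM$ matter. Suppose by contradiction that $c>0$ on every $G^E_\M(0)$.

\step{1}{Separation} Consider the convex sets
\[
D_\M=\{\xi\in\R^d\,:\,c(p,q)>\xi\cdot p\ \text{ for all }(p,q)\in G^\M(0)\}.
\]
By \eqref{nested}, $D_\M\subset D_{\M'}$ if $\M\subset\overline{\M'}$. The compact convex set $\{(p,c(p,q)):(p,q)\in G^\M(0)\}$ misses the closed convex cone $\T_{\oM}(0)\times(-\infty,0]$. So some linear form $\mu c-\zeta\cdot p$ is positive on the former and nonpositive on the latter. Then $\mu\ge0$, and by increasing $\mu$ slightly we may assume $\mu>0$. Thus $\xi_\M=\zeta/\mu$ belongs to $D_\M$ and is nonnegative on $\T_{\oM}(0)\supset\M$.

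Let $\psi$ be Lipschitz with $\psi(0)=0$. Suppose that, on each subdomain $\M$ visited by $y$ just after $t$, it agrees with a linear form in $D_\M$. Two Lipschitz functions of time have the same derivative a.e.\ on the set where they agree. By the continuity of $G^\M$, there is therefore $\delta>0$ such that $(\psi\circ y)'\le c(\dot y,\Lambda(y,\dot y))-\delta$ a.e.\ just after $t$. By \eqref{neg},
\begin{equation}\label{psi}
\psi(y(s))<0\qquad\text{for all }s>t\text{ close to }t.
\end{equation}

\step{2}{Choice of $\psi$} Call an interface \emph{recurrent} if $y$ meets it at times $s>t$ arbitrarily close to $t$. If there is none, $y$ stays in one cell $\M$ just after $t$. If there is exactly one, call it $\M$; it lies in the closure of every cell visited just after $t$. In both cases $\psi=\xi_\M$ contradicts \eqref{psi}.

So there are two recurrent interfaces $\M_1\ne\M_2$. Let $\N$ be the subdomain containing $0$. All the forms $\xi_\M$ vanish on the subspace $\T_\N$, and \eqref{psi} holds for $\psi=\xi_\N$. Hence $\N$ is not recurrent, and two hyperplanes $\{z_1=0\}$, $\{z_2=0\}$ pass through $0$. Near $0$, the interfaces $\M_1,\M_2$ are half-hyperplanes on which $\xi_\N<0$, so they are not opposite. Choose the linear forms $z_1,z_2$ so that, near $0$,
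\[
\M_1=\{z_1>0,\ z_2=0\},\qquad\M_2=\{z_1=0,\ z_2>0\},
\]
and let $\Omega$ be the cell $\{z_1>0,\ z_2>0\}$. Write $(a,b)$ for the form $az_1+bz_2$. Both coordinates of $\xi_\N$ are negative, so $y$ avoids $\{z_1\le0,\ z_2\le0\}$ just after $t$.

Both coordinates of $\xi_\Omega$ are nonnegative. The segment $[\xi_\N,\xi_\Omega]\subset D_\Omega$ thus contains a point $(a,b)$ with $\max\{a,b\}=0$, and each of $a,b$ lies between the corresponding coordinate of $\xi_\N$ and $0$. The $i$-th coordinate of $\xi_{\M_i}$ is nonnegative. So the segments $[\xi_\N,\xi_{\M_i}]$ contain points $(a,b')\in D_{\M_1}$ and $(a',b)\in D_{\M_2}$. The function
\[
\psi=a\max\{z_1,0\}+a'\min\{z_1,0\}+b\max\{z_2,0\}+b'\min\{z_2,0\}
\]
equals $(a,b)$ on $\Omega$, $(a,b')$ on $\{z_1>0\ge z_2\}$ and $(a',b)$ on $\{z_2>0\ge z_1\}$. Hence it satisfies \eqref{psi}. But it vanishes on $\M_1$ or on $\M_2$, a contradiction.
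\end{proof}

\section{Subsolutions and sub-optimality}\label{secsub}
Inside one subdomain, sub-optimality is classical. The proof below uses the weighted convolutions known from the theory of bilateral solutions \cite{BJ,B93}. We shall apply it with $K=G$ in a cell, and with a constant singleton $K$ in an interface.

\begin{lmm}\label{one}
Let $u$ be a locally bounded subsolution or bilateral subsolution of \eqref{T}. Let $U$ be relatively open in a subdomain $\M$. Let $K:U\rightsquigarrow\T_\M\times\R$ be $L$-Lipschitz with nonempty compact images, and such that $\Lambda(z,p)\le q$ for all $(p,q)\in K(z)$. If $[a,b]\subset(0,T)$ and $(y,\eta):[a,b]\to U\times\R$ is a Lipschitz arc with $(\dot y,\dot\eta)\in K(y)$ a.e., then
\[
u(a,y(a))+\eta(a)\le u(b,y(b))+\eta(b).
\]
\end{lmm}
\begin{proof}
Let $\gamma(s)=(s,y(s))$, and let $S$ be a compact neighbourhood of $\gamma([a,b])$ in $(0,T)\times U$. For a subsolution and for a bilateral subsolution, respectively, set
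\[
W_k(s)=\max_{Z\in S}\{u(Z)-ke^{-2Ls}|Z-\gamma(s)|^2\},\qquad
W_k(s)=\min_{Z\in S}\{u(Z)+ke^{2Ls}|Z-\gamma(s)|^2\}.
\]
The function $W_k$ is Lipschitz, and an extremal point $Z=(\tau,z)$ satisfies $|Z-\gamma(s)|\le Ck^{-1/2}$. Hence $W_k\to u\circ\gamma$ pointwise, by semi-continuity, and $Z$ is interior to $S$ for large $k$. The gradient $\xi$ at $Z$ of the quadratic test function then satisfies $\xi\cdot(1,p)\ge-q$ for all $(p,q)\in K(z)$. Choose $(p,q)$ within $L|Z-\gamma(s)|$ of $(\dot y,\dot\eta)(s)$. Differentiating with $Z$ fixed, we get in both cases, for a.e.\ $s$,
\[
W_k'(s)=\xi\cdot\dot\gamma(s)+L|\xi|\,|Z-\gamma(s)|\ge\xi\cdot(1,p)\ge-q\ge-\dot\eta(s)-Ck^{-1/2}.
\]
Integrate and let $k\to\infty$.
\end{proof}

The passage to arbitrary trajectories is the core of the paper.

\begin{thrm}\label{sub}
Assume \textbf{(H3)}. Let $u$ be either a continuous subsolution of \eqref{T}, or a locally bounded bilateral subsolution satisfying \textbf{(LC)}. Then, for every trajectory $y$ on $[a,b]\subset(0,T]$,
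\[
u(a,y(a))\le u(b,y(b))+J_y(a,b).
\]
\end{thrm}
\begin{proof}
In both cases $u$ is lsc, is locally bounded and satisfies \textbf{(LC)}. By \textbf{(LC)} it suffices to treat $b<T$. Suppose that the inequality fails. Let $I\subset(0,T)$ be a compact interval containing $[a,b]$ in its interior, and set
\[
g(s)=\min_{t\in I}\{u(t,y(s))+n|t-s|\}+J_y(a,s)+\e s,\qquad s\in[a,b].
\]
This function is lsc. The minimizers are within $C/n$ of $s$, so the minimum tends to $u(s,y(s))$ as $n\to\infty$. We fix a small $\e>0$ and a large $n$ such that $g(a)>g(b)$ and all minimizers are interior to $I$.

\step{1}{No downward jumps} Let $s\in(a,b]$, let $x=y(s)$, and let $t$ be a minimizer for $g(s)$. For $\theta\ge0$ and small $h>0$, we use $t-(1+\theta)h$ as a competitor for $g(s-h)$. This gives
\begin{equation}\label{key}
g(s-h)-g(s)\le u\big(t-(1+\theta)h,\,y(s-h)\big)-u(t,x)-J_y(s-h,s)+(n\theta-\e)h.
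\end{equation}
Take $\theta=0$, and translate $y$ in time so that it reaches $x$ at time $t$. If $x$ lies in a cell, Lemma \ref{one} yields $g(s-h)\le g(s)-\e h$ for small $h$. If $x\in\Gamma$, we apply \textbf{(LC)}. In either case,
\begin{equation}\label{nojump}
\liminf_{h\downarrow0}g(s-h)\le g(s).
\end{equation}

\step{2}{Chords} Call $s$ a \emph{return time} if the subdomain $\M$ containing $x=y(s)$ also contains $y(s-h_k)$ for some sequence $h_k\downarrow0$. We claim that
\begin{equation}\label{return}
\text{if $s$ is a return time, then $g(s')<g(s)$ for some $s'\in[a,s)$.}
\end{equation}
For a cell this was shown in Step 1, so let $\M$ be an interface. By \eqref{average}, along a subsequence,
\[
(p_k,q_k):=\frac{\big(x-y(s-h_k),\,J_y(s-h_k,s)\big)}{h_k}\longrightarrow(p,q)\in G(x).
\]
Each $p_k$ belongs to $\T_\M$, hence so does $p$. By \textbf{(H3)}, $0\in\operatorname{int}F(x)$. Take $C$ from Lemma \ref{line}, choose $\theta>0$ with $(C+n)\theta<\e$, and let $\delta$ be the corresponding radius.

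For large $k$, we have $|p_k-p|\le\delta$, and the chord from $y(s-h_k)$ to $x$ lies in $U=\M\cap\operatorname{int}B(x,\delta)$. Run along it with velocity $p_k/(1+\theta)$, arriving at time $t$. By Lemma \ref{line}, Lemma \ref{one} applies with $K\equiv\{(p_k,\,q+C\theta)/(1+\theta)\}$. It gives
\[
u\big(t-(1+\theta)h_k,\,y(s-h_k)\big)\le u(t,x)+(q+C\theta)h_k.
\]
Together with \eqref{key}, this proves the claim, since for large $k$
\[
g(s-h_k)-g(s)\le\big(q-q_k+(C+n)\theta-\e\big)h_k<0.
\]

\step{3}{First passage times} A time in $(a,b]$ that is not a return time is isolated from the left in one of the finitely many sets $y^{-1}(\M)$. A subset of $\R$ has at most countably many such points, because they are the right ends of disjoint intervals.

For each level $\mu\in(g(b),g(a))$, let $s_\mu$ be the first time at which $g\le\mu$. It exists because $g$ is lsc, and $s_\mu>a$. Since $g>\mu$ on $[a,s_\mu)$, \eqref{nojump} forces $g(s_\mu)=\mu$. The times $s_\mu$ are therefore distinct. There are uncountably many of them, so one is a return time. This contradicts \eqref{return}.
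\end{proof}

\begin{prpstn}\label{vsub}
\begin{enumerate}[(i)]
\item Under \textbf{(H$\vp$1)} and \textbf{(H2)}, $v$ is a subsolution of \eqref{E}.
\item Under \textbf{(H3)}, $v$ is a bilateral subsolution of \eqref{T}.
\end{enumerate}
\end{prpstn}
\begin{proof}
We know that $v$ is lsc, and continuous in case (i). Let $(t,x)$ be a local maximum of $v-\phi$ on $(0,T)\times\oM$ in case (i), and a local minimum on $(0,T)\times\M$ in case (ii). Fix $(p,q)\in G^E_\M(x)$.

If $x\in\Gamma$, then $0\in\operatorname{int}F^\M(x)$, by \textbf{(H2)} or \textbf{(H3)}. For $\theta>0$, let $y(s)=x+(s-t)p/(1+\theta)$. This line lies in $\oM$ just after $t$, and in case (ii) it lies in $\M$ just before $t$. By Lemma \ref{line} it is a trajectory there, with $\Lambda(y,\dot y)\le(q+C\theta)/(1+\theta)$.

If $x$ lies in a cell, the projection of $(p,q)$ on $G(z)$ is continuous in $z$ near $x$. Peano's theorem gives a $C^1$ trajectory through $(t,x)$ with $\dot y(t)=p$ and $\Lambda(y,\dot y)\le q+o(1)$ near $t$. Here we set $\theta=0$.

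In cases (i) and (ii) respectively, \eqref{dpp} gives for small $h>0$
\begin{align*}
\phi(t+h,y(t+h))-\phi(t,x)&\ge-J_y(t,t+h),\\
\phi(t,x)-\phi(t-h,y(t-h))&\ge-J_y(t-h,t).
\end{align*}
Divide by $h$, and let $h$ and then $\theta$ tend to $0$. We obtain $-\partial_t\phi-D\phi\cdot p-q\le0$ at $(t,x)$.
\end{proof}

\section{Proof of the main results}\label{proofs}
\begin{proof}[Proof of Theorem \ref{main1}]
A supersolution of \eqref{E} is a supersolution of \eqref{T}, since $H^E\le H$. The same holds for subsolutions, since $\M$ and $\oM$ coincide near a point of $\M$. By Propositions \ref{vsuper} and \ref{vsub}, $v$ therefore solves \eqref{T}, and it solves \eqref{E} under the assumption of (ii). Its growth and its Lipschitz continuity were proved in Section \ref{value}.

Let $u$ be a continuous solution of either system. Proposition \ref{super} gives $u\ge v$. Theorem \ref{sub}, applied on $[t,T]$ to an optimal trajectory for $(t,x)$, gives $u(t,x)\le v(t,x)$.
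\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
By Propositions \ref{vsuper} and \ref{vsub}, $v$ is a bilateral solution. It has $\lambda$-growth, and it satisfies \textbf{(LC)} by \eqref{dpp}. If $u$ is a locally bounded bilateral solution satisfying \textbf{(LC)}, then $u\ge v$ by Proposition \ref{super} and $u\le v$ by Theorem \ref{sub}.
\end{proof}

\appendix
\section{Appendix: counterexamples}
In the first three examples, $d=1$ and $\Gamma=\{0\}$. Where $G$ is given directly, one may add larger costs as in \eqref{defG}; this changes neither $v$ nor the Hamiltonians.

\begin{xmpl}[Failure of {\cite[Theorem 1.9]{GRZ}}]\label{exlsc}
Let $f(x,a)=a\in[-1,1]$, $\ell=0$ and $\vp(x)=x$. All the hypotheses of \cite{GRZ} hold. We have $H(x,\xi)=|\xi|$, $H_{\{0\}}=0$ and $v(t,x)=x-(T-t)$. Set
\[
u(t,x)=\begin{cases}v(t,x)&\text{if }x\le0,\\ \max\{v(t,x),0\}&\text{if }x>0.\end{cases}
\]
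This function is lsc, has linear growth and tends to $\vp$ uniformly as $t\to T$. Let $u-\phi$ have a local minimum at $(t,x)$. If $x\ne0$, then $(\partial_t\phi,D\phi)=(\sigma,\sigma)$ with $\sigma\in[0,1]$, so $-\partial_t\phi+|D\phi|=0$. If $x=0$, then $\partial_t\phi=1$ and $D\phi\ge1$, so the supersolution inequality holds. The tangential inequality on $\Gamma$ reads $-1\le0$.

Thus $u$ is a bilateral solution different from $v$. It violates \textbf{(LC)} only on $(0,T)\times\Gamma$. The function equal to $v+1$ for $t<T$ and to $\vp$ at $T$ is another bilateral solution, and it violates \textbf{(LC)} only at time $T$.
\end{xmpl}

\begin{xmpl}[Regularity must be joint]\label{exjoint}
Keep $f$ and $\vp$ as above. Let $\ell(x,a)=1+a$ for $x\ne0$ and $\ell(0,a)=1-a$. The set of velocities and the set of costs do not depend on $x$, and $G$ has convex images, but $G$ is not usc. A continuous solution $u$ of \eqref{T} would be a subsolution for the cost $1+a$ and a supersolution for the cost $0$. Both of these problems have the value $x-(T-t)$. So $u=x-(T-t)$, by Theorem \ref{sub} and Proposition \ref{super}. But then $-\partial_tu+H(0,Du)=-2$. Hence there is no continuous solution.
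\end{xmpl}

\begin{xmpl}[One-sided limits]\label{exjump}
Let $G(0)=[-1,1]\times[0,1]$.

(a) Let $G(x)=\{(0,1)\}$ for $x\ne0$, and $\vp=0$. Then $F(0)$ contains a ball, but $v(t,0)=0$ and $v(t,x)=T-t$ for $x\ne0$. Since \textbf{(H3)} holds, a continuous solution would equal $v$, so there is none. Thus $F^\Omega$ cannot be replaced by $F$ in \textbf{(H2)}.

(b) Let $G(x)=G(0)$ for $x<0$, $G(x)=[-1,1]\times\{1\}$ for $x>0$, and $\vp(x)=-2x$. Then $v=-2x-(T-t)$ for $x\ge0$. Suppose that the essential velocity $1$ of the right cell were paired with the cost $0$ available in $G(0)$. The subsolution inequality for $v$ at $x=0$ would then read $-1+2\le0$. Thus $G^E_\M$ must use one-sided costs.
\end{xmpl}

\begin{xmpl}[Three hyperplanes]\label{exthree}
Let $\Gamma$ be the union of the coordinate planes of $\R^3$, and let $(e_j)$ be the standard basis, indexed modulo $3$. Let $Q_j$ be the closed quadrant spanned by $e_j$ and $e_{j+1}$, and let $p_j=2e_{j+1}-e_j$. Take $\vp=0$ and
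\[
G(x)=\operatorname{co}\Big(\big(B(0,1)\times\{1\}\big)\cup\{(p_j,0)\,:\,x\in Q_j\}\Big).
\]
Assumptions \textbf{(HG)} and \textbf{(H2)} hold. The polygon with $y(t)=0$ and $y(t+2^j)=2^je_j$, $j\in\mathbb Z$, crosses each $Q_j$ with velocity $p_j$, at no cost. Hence $v\ge0=v(t,0)$, and $\phi=0$ is a test function from below at $(t,0)$.

The velocities of zero cost in $G^\M(0)$ form the set $\operatorname{co}\{p_j:\M\subset Q_j\}$. None of them belongs to $\T_{\oM}(0)$:
\begin{itemize}
\item for $\M=\{0\}$, their coordinates have sum $1$;
\item for the half-axis spanned by $e_j$, no convex combination of $p_{j-1}$ and $p_j$ is parallel to $e_j$;
\item for the relative interior of $Q_j$, we have $p_j\notin Q_j$.
\end{itemize}
For the other subdomains the set is empty. By compactness $H^E(0,0)<0$, so $v$ is not a supersolution of \eqref{E}. By Theorem \ref{main1}(i), \eqref{E} has no continuous solution.
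\end{xmpl}

\end{document}
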